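# On the Number of Modes of Frequency Polygons in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hjort (1986) showed that the linear blend frequency polygon, and its average shifted version, rival kernel estimators in integrated error in every dimension $d$. We ask whether they also show the right number of modes. Modes are counted in a compact region where the density is smooth and positive and has nondegenerate critical points. The grid is parallel to the axes and has a random origin, and the binwidths are fixed multiples of a scale $t\to0$.

For $nt^{d+2}\to\infty$ we obtain an explicit asymptotic formula for the expected number of modes. Around the centre of a bivariate normal density with correlation $\rho$ it is at least $1/(1-\rho^2)$, for any fixed number of shifts.

Two further results concern bins wide enough to suppress the noise, $nt^{d+4}\to\infty$. For $d\ge2$, a local, Lipschitz, piecewise smooth linear smoother of the histogram that reproduces linear functions counts modes consistently if and only if the covariance matrix of its weights does not depend on position. This excludes frequency polygons and admits the quadratic spline. Finally, let the interpolation weights depend on the data and the binwidth ratios on the density. Every bivariate normal density then has an asymptotically unimodal polygon. For $d\ge3$ and any $M$, there is a normal density for which every choice gives at least $M$ modes with asymptotic probability at least $1-1/M$.

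*Key words and phrases:* frequency polygons, average shifted histograms, linear blend, spurious modes, Hadamard's inequality, lattices.

## 1. Introduction.

Frequency polygons and average shifted histograms are largely used for display (Scott, 1985a, 1985b), and one of the first things read from a displayed density is its number of peaks. Hjort (1986) studied the multilinear, or linear blend, interpolants of the histogram and of the average shifted histogram in $\mathbb R^d$, and found that their integrated errors have the kernel estimator rate. Such results say nothing about the number of peaks, and we have not seen this question treated for these estimators.

The answer depends on the dimension. On the line, sufficiently wide bins give the right count. In higher dimensions a ridge that crosses the grid obliquely becomes serrated. Refining the grid makes the teeth smaller but does not remove them.

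Section 2 gives the expected number of modes for both of Hjort's polygons. For a normal density its noise-free value is $|\Sigma|\sigma^{11}\cdots\sigma^{dd}$, where $\Sigma^{-1}=(\sigma^{ij})$. This is the same factor that appears in his binwidth rules. Section 3 determines which linear smoothers of the histogram count correctly. Section 4 takes up weights determined by the data, a possibility that Hjort mentions and sets aside. Consequences are discussed in Section 5, and the proofs are completed in the Appendix.

For smooth kernel estimators the expected number of modes has been studied by Mammen, Marron and Fisher (1992), by Konakov and Mammen (1997) in higher dimensions, and by Geshkovski, Rigollet and Sun (2024) on the whole line. Hall, Minnotte and Zhang (2004) examine spurious modes for compactly supported kernels. The extra modes in those papers come from sampling noise, whereas ours persist when the noise is negligible.

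The closest precedent is geometric. Domokos, Lángi and Szabó (2012) found that a finely discretized convex surface carries a flock of equilibria near each true equilibrium, and computed the mean size of the flock as a ratio of areas by placing the mesh at random. The noise-free case of Theorem 1 rests on the same idea, and the general case is a discrete analogue of the Kac–Rice formula.

We use the following setting. The data are $n$ independent observations from a density $f$ on $\mathbb R^d$, and $R$ is a compact set. The pair $(f,R)$ is *regular* if $f$ is positive and twice continuously differentiable near $R$, and its critical points in $R$ are interior and nondegenerate. At such a point $z$, write $H(z)=(H_{ij}(z))$ for *minus* the Hessian. When $f$ is normal, $R$ may be any compact set with the mean in its interior.

A *peak* of a continuous function $g$ is a compact set $K$ with $\max_K g>\max_{\partial K}g$. The *number of modes* $N(g)$ is the largest number of disjoint peaks in $R$. This definition handles ties and plateaus, and any finite family of peaks survives a small uniform perturbation of $g$. For a regular pair, $N(f)$ is the number of critical points with $H(z)$ positive definite.

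The binwidths are
$$h_i=a_it,\qquad t=t_n\to0,$$
with fixed $a_i>0$. We write
$$D=\operatorname{diag}(a_1,\dots,a_d),\qquad \nu=(nt^d)^{-1/2}.$$
Bin centres are called *nodes*. The origin of the grid is uniformly distributed over a bin, independently of the data.

## 2. Linear Blends of Histograms and of Average Shifted Histograms.

Fix integers $m_i\ge1$ and put $\delta_i=h_i/m_i$. Let $Y(x)$ count the observations in the box with centre $x$ and sides $\delta_i$. With $w_i(\ell)=(1-|\ell|/m_i)_+$, define
$$A(x)=(nh_1\cdots h_d)^{-1}\sum_{\ell\in\mathbb Z^d}w_1(\ell_1)\cdots w_d(\ell_d)\,Y(x_1+\ell_1\delta_1,\dots,x_d+\ell_d\delta_d).\tag{2.1}$$
At the nodes of a grid with spacings $\delta_i$ this is the average shifted histogram. The estimator $\hat f$ of this section is the multilinear interpolant of these node values. For $m_1=\dots=m_d=1$ it is the linear blend of the ordinary histogram.

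### 2.1. Reduction to the nodes.

Call $x$ a *weak top* if $A(x)\ge A(x\pm\delta_ie_i)$ for all $i$, and a *strict top* if all $2d$ inequalities are strict. Then
$$\#\{\text{strict top nodes in }\operatorname{int}R\}\le N(\hat f)\le\#\{\text{weak top nodes in }R\}.\tag{2.2}$$

For the first inequality, let $x$ be a strict top node. In each adjacent cell $\hat f(x+y)=A(x)-\sum c_i|y_i|+O(|y|^2)$ with all $c_i>0$, so $x$ is a strict local maximum.

For the second, take a peak $K$ and, among the maximizers of $\hat f$ in $K$, one of largest Euclidean norm. If it were not a node, it would be interior to a segment in $K$ on which $\hat f$ is affine, hence constant. That contradicts its choice. So it is a node, and it is a weak top because $\hat f$ is affine along grid edges.

Introduce the differences
$$G_i(x)=\frac{A(x+\delta_ie_i)-A(x-\delta_ie_i)}{2\delta_i},\qquad S_i(x)=\frac{2A(x)-A(x+\delta_ie_i)-A(x-\delta_ie_i)}{\delta_i^2}.$$
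The point $x$ is a weak top exactly when
$$|G_i(x)|\le\tfrac12\delta_iS_i(x),\qquad i=1,\dots,d.\tag{2.3}$$
Let $p(x)$ be the probability of (2.3). Averaging over the origin shows that the right side of (2.2) has expectation
$$(\delta_1\cdots\delta_d)^{-1}\int_Rp(x)\,dx.\tag{2.4}$$
The left side has the corresponding expectation with strict inequalities and with $\operatorname{int}R$ in place of $R$.

### 2.2. Distribution of the second differences.

Let $x\to z$ and $nt^d\to\infty$. The finitely many counts that enter $G(x)$ and $S(x)$ belong to disjoint cells with vanishing probabilities. By the Lindeberg theorem they are asymptotically independent and normal, with variance $nf(z)\delta_1\cdots\delta_d$.

In $S_i$ the factor $w_i$ of (2.1) is replaced by $\delta_i^{-2}q_i$, where $q_i(0)=2/m_i$, $q_i(\pm m_i)=-1/m_i$, and $q_i=0$ elsewhere. We have
$$\frac1{m_i}\sum w_i^2=v_i:=\frac23+\frac1{3m_i^2},\qquad\frac1{m_i}\sum q_i^2=\frac6{m_i^3},\qquad\frac1{m_i}\sum q_iw_i=\frac2{m_i^2}.$$
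Put
$$s_i(z)=h_i^{-2}\Big\{\frac{f(z)\,v_1\cdots v_d}{nh_1\cdots h_d}\Big\}^{1/2}.\tag{2.5}$$
Then $ES_i\to H_{ii}(z)$, and the variables $(S_i-ES_i)/s_i(z)$ have a joint normal limit with variances $6m_i/v_i$ and covariances $4/(v_iv_j)$. This limit can be written
$$W_i=v_i^{-1}\{2Z_0+(4m_i-4+2/m_i)^{1/2}Z_i\},\tag{2.6}$$
with $Z_0,\dots,Z_d$ independent standard normal.

### 2.3. The expected number of modes.

Condition (2.3) places $G(x)$ in a box of volume $\prod\delta_i(S_i)_+$, and the map $x\mapsto EG(x)$ has Jacobian close to $|\det H(z)|$. This suggests the following result, which is proved in the Appendix.

**Theorem 1.** *Let $(f,R)$ be regular, let the $m_i$ be fixed, and let $t\to0$, $nt^{d+2}\to\infty$. Then*
$$EN(\hat f)=\sum_z\frac{E\prod_{i=1}^d\{H_{ii}(z)+s_i(z)W_i\}_+}{|\det H(z)|}+o\big(1+(nt^{d+4})^{-d/2}\big),\tag{2.7}$$
*where the sum is over all critical points in $R$. Moreover*
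$$\liminf EN(\hat f)\ \ge\ \Lambda(f):=\sum_z\frac{\prod_{i=1}^d\{H_{ii}(z)\}_+}{|\det H(z)|},\tag{2.8}$$
*and $EN(\hat f)\to\Lambda(f)$ if $nt^{d+4}\to\infty$.*

**Remark 1.** By Hadamard's inequality each true mode contributes at least one to $\Lambda(f)$, and exactly one only if its Hessian is diagonal. A saddle point also contributes if all its $H_{ii}$ are positive. Neither the binwidth ratios nor the numbers of shifts appear in $\Lambda(f)$.

**Remark 2.** For the normal density $\Lambda(f)=|\Sigma|\sigma^{11}\cdots\sigma^{dd}$. In the plane this is $1/(1-\rho^2)$, so correlation $0.9$ gives more than five modes on average in the limit.

## 3. General Linear Smoothers of the Histogram.

We next ask what property of the weights is responsible. Let $\hat f_0$ be the ordinary histogram, with nodes $x_k=tD(U+k)$, $k\in\mathbb Z^d$, where $U$ is uniform on the unit cube. Consider
$$\hat f_\varphi(x)=\sum_k\varphi\big((tD)^{-1}(x-x_k)\big)\hat f_0(x_k).\tag{3.1}$$

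### 3.1. The weights and their covariance.

We assume that $\varphi$ has compact support, is Lipschitz, is twice continuously differentiable outside a closed null set, and satisfies
$$\sum_k\varphi(u-k)=1,\qquad\sum_kk\,\varphi(u-k)=u.\tag{3.2}$$
Condition (3.2) removes the bias of order $t$. Negative weights are allowed. The estimator of Section 2 is of this form, applied to the histogram with the small bins $\delta_i$, with $\varphi(u)=\prod m_i^{-1}(1-|u_i|/m_i)_+$.

The covariance matrix of the weights,
$$C(u)=\sum_k\varphi(u-k)(k-u)(k-u)',$$
is continuous and periodic in $u$.

### 3.2. The smoother near a critical point.

At a critical point $z$ put $B=DH(z)D$ and $Q(y)=\frac12y'By$. The nodes are the points $z+tDy$ with $y\in\theta+\mathbb Z^d$, where $\theta$ is again uniform on the unit cube. Define $\epsilon_k$ by
$$t^{-2}\{f(z)-\hat f_0(z+tD(\theta+k))\}=Q(\theta+k)+\tfrac1{24}\operatorname{tr}B+\epsilon_k.\tag{3.3}$$
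Fix $k$ and condition on $\theta$. Taylor's formula gives $E\epsilon_k\to0$, and $\operatorname{Var}\epsilon_k=O(\nu^2/t^4)$, both uniformly in $\theta$. Hence $\epsilon_k\to0$ in probability when $nt^{d+4}\to\infty$.

Inserting (3.3) in (3.1) and using (3.2), we get
$$t^{-2}\{f(z)-\hat f_\varphi(z+tDy)\}=Q(y)+\tfrac12\operatorname{tr}\{BC(y-\theta)\}+\tfrac1{24}\operatorname{tr}B+\sum_k\epsilon_k\varphi(y-\theta-k).\tag{3.4}$$
The periodic term is of the same order as the quadratic. The next theorem shows that in two or more dimensions any variation in $C$, however slight, produces false modes for some density.

**Theorem 2.** *Let $d\ge2$, let $\varphi$ be as in Section 3.1, fix $a_1,\dots,a_d$, and let $t\to0$, $nt^{d+4}\to\infty$.*

*(i) If $C$ is constant, then $P\{N(\hat f_\varphi)=N(f)\}\to1$ for every regular $(f,R)$.*

*(ii) If $C$ is not constant, then for every $M$ there is a normal density for which $P\{N(\hat f_\varphi)\ge M\}\to1$.*

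**Remark 3.** We have $C_{11}(u)=\sum_kk_1^2\varphi(u-k)-u_1^2$. This is not constant if the weights are affine in $u_1$ on some open set. Case (ii) therefore covers the linear blend, Scott's triangulated polygon, and their average shifted versions. It also covers every $\varphi$ that uses only the $2^d$ corners of a cell, since then $C_{11}(u)=u_1(1-u_1)$ on the unit cube.

Constancy of $C$ means that quadratics are reproduced up to an additive constant, a classical condition in spline approximation (Schoenberg, 1946).

**Remark 4.** The growth condition is needed in (i). Suppose $nt^d\to\infty$ while $nt^{d+4}$ stays bounded. At finitely many nodes around a critical point, the variables $\{\hat f_0-f(z)\}/\nu$ then have bounded means and asymptotically independent normal errors. They fall in any given nonempty open set with probability bounded away from zero for large $n$. An array with ones at $M$ well separated nodes and zeros elsewhere gives $M$ disjoint peaks, and so do all nearby arrays. Hence $\liminf P\{N(\hat f_\varphi)\ge M\}>0$ for every $\varphi$ and $M$.

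## 4. Weights Determined by the Data.

In Theorem 2 the unfavourable density is chosen after the weights and the binwidth ratios. We now reverse the order.

An *interpolating polygon* is any continuous function that equals $\hat f_0$ at the nodes and, on each closed cell spanned by $2^d$ adjacent nodes, does not exceed the largest corner value. It may depend on the data and on $f$ in any way. This includes every continuous estimator of Hjort's form (his equation (2.2)) with nonnegative weights that sum to one and meet his corner requirement.

### 4.1. Two dimensions.

Let $f$ be normal with standard deviations $\sigma_1,\sigma_2$ and correlation $\rho\ge0$, and take $a_i=\sigma_i$. Then $Q$ is proportional to
$$\rho(y_1-y_2)^2+(1-\rho)(y_1^2+y_2^2).\tag{4.1}$$
Cut each cell along its rising diagonal. On the vertices of any resulting triangle, each of $y_1$, $y_2$ and $y_1-y_2$ takes just two consecutive grid values. The piecewise linear interpolant of (4.1) is therefore a sum of three convex broken lines in these variables, and is convex.

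Formula (4.1) is a case of Selling's decomposition; see Conway and Sloane (1992). The same choice of mesh ratio and diagonal occurs in Domokos, Lángi and Szabó (2012).

### 4.2. Three or more dimensions.

Let $J=\{-3,\dots,3\}^d\setminus\{0\}$. Suppose the histogram is higher at a node $x$ than at all the nodes $x+tDk$, $k\in J$. Then $x+tD[-\frac32,\frac32]^d$ is a peak of every interpolating polygon, because each boundary point lies in a cell whose corners are all lower than $x$. Two such nodes differ by at least four steps in some coordinate, so their boxes are disjoint.

By (3.3), the node $z+tDy$ has this property in the limit if $y$ belongs to
$$\Omega=\{y:\ |y'Bk|<\tfrac12k'Bk\ \text{ for all }k\in J\}.\tag{4.2}$$
The question is whether some choice of $D$ keeps $\Omega$ small. Lemma A.3 shows that for $d\ge3$ there need not be one.

**Theorem 3.** *Let $t\to0$ and $nt^{d+4}\to\infty$.*

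*(i) Let $f$ be any bivariate normal density and take $a_i=\sigma_i$. Interpolate linearly on triangles, cutting each cell along its rising diagonal if $\rho\ge0$ and along its falling diagonal otherwise. Then $P\{N=1\}\to1$.*

*(ii) For $d\ge3$ and every integer $M\ge2$ there is a normal density on $\mathbb R^d$ such that, for every fixed $a_1,\dots,a_d>0$,*
$$\liminf P\{\text{every interpolating polygon has }N\ge M\}\ge1-1/M.$$

## 5. Discussion.

### 5.1. Comparison with kernel density estimators.

A smooth kernel estimator counts correctly once its first two derivatives converge uniformly, since nondegenerate critical points are stable. The linear blend matches it in rate of integrated error but lacks this property.

The remedy is cheap. Averaging the linear blend over a moving window the size of one bin gives (3.1) with the product quadratic B-spline. For $|u|\le\frac12$ its univariate weights at $-1,0,1$ are
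$$\tfrac12(\tfrac12-u)^2,\qquad\tfrac34-u^2,\qquad\tfrac12(\tfrac12+u)^2.$$
Thus $C=\frac14I$ and Theorem 2(i) applies. Nonnegative weights cannot have a smaller constant $C_{ii}$, because an integer variable with mean $\frac12$ has variance at least $\frac14$.

Nothing is lost in the leading terms of the integrated mean squared error (IMSE). With binwidths $\frac{\sqrt3}2h_i$ the usual expansion for the spline gives
$$\Big(\frac{11}{10\sqrt3}\Big)^d(nh_1\cdots h_d)^{-1}+\frac1{64}\int\Big(\sum h_i^2\ddot f_{ii}\Big)^2.$$
Hjort's Theorem 1, with binwidths $h_i$, has $2/3$ in place of $11/(10\sqrt3)\approx0.635$. It has the same second term, plus $\frac1{720}\sum h_i^4\int\ddot f_{ii}^2$.

### 5.2. Choice of smoothing parameters.

Let $f$ be $N_d(\mu,\Sigma)$, let all $m_i=1$, and take $h_i$ proportional to $(\sigma^{ii})^{-1/2}n^{-1/(d+4)}$. Theorem 1 gives
$$EN(\hat f)\to|\Sigma|\sigma^{11}\cdots\sigma^{dd}\,M_d(s),\qquad M_d(s)=E\prod_{i=1}^d\{1+s(2Z_0+\sqrt2Z_i)\}_+,$$
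where $s^{-2}=f(\mu)\,nh_1\cdots h_d\,h_i^4(\sigma^{ii})^2$ does not depend on $i$. For fixed $d$, the first factor is proportional to $\Delta(f)^{d+4}$, where $\Delta$ is Hjort's measure of difficulty, his (5.8). By (A.3) below and Hölder's inequality,
$$\max\{1,\,s\sqrt{3/\pi}\}^d\le M_d(s)\le(1+s\sqrt{6d})^d.\tag{5.1}$$

Hjort's two criteria behave very differently here. His $L_1$ rule (5.10) gives
$$s^2=e^{-1}(2b_0^2)^{-d},\qquad b_0=\tfrac12+\tfrac1{2\sqrt2}\log(1+\sqrt2),\qquad 2b_0^2\approx1.317.$$
The IMSE-optimal binwidth for $\Sigma=I$ gives
$$s^2=\frac{15d+34}{960}\Big(\frac98\Big)^{d/2}.$$
For $d=1$ the limiting mean counts are $1.16$ and $1.01$ respectively. If $d\to\infty$ after $n\to\infty$, the order is reversed. By (5.1), $M_d\to1$ under the $L_1$ rule, while under the IMSE rule
$$\log M_d=\tfrac14d^2\log\tfrac98+O(d\log d).$$

Many shifts are harmful to the count. Put all $m_i=m$, and hold fixed a sequence of binwidths proportional to $n^{-1/(d+4)}$. Since $W_i/\sqrt m\to3Z_i$, the limit in (2.7) grows like $m^{d/2}$. Every critical point contributes at this order, including the minima.

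### 5.3. Concluding remarks.

Sphering the data reduces $\Lambda(f)$ to one for a normal density, so the axis-parallel grid is essential in Theorem 3. Linear transformations do not rescue the linear blend in general, however. If a bivariate density has three modes with linearly independent Hessians, no transformation makes all three diagonal. Then $\Lambda(f)>N(f)$ in every linear coordinate system.

When $nt^{d+4}\to\infty$, the false modes of (3.1) lie within $O(t)$ of the critical points, where the estimate varies by $O_p(t^2)$. They are shallow, but their depth is of the order of the bias and exceeds that of the noise.

We have not treated the tails of $f$, data-driven binwidths, or binwidth ratios and shift numbers that vary with $n$.

## Appendix

Throughout, $c$ denotes positive constants that may change from line to line. Near $R$ a bin count is binomial with mean of order $nt^d\to\infty$, so its $p$th absolute central moment is $O((nt^d)^{p/2})$. Hence, for every fixed $p\ge2$ and uniformly near $R$,
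$$E|A(x)-EA(x)|^p=O(\nu^p).\tag{A.1}$$
The same holds for $\hat f_0$, conditionally on the origin.

**Proof of Theorem 1.** Put $r=t+\nu/t$. Then $r\to0$ and $r/t=1+(nt^{d+4})^{-1/2}$. It suffices to prove (2.7) along subsequences on which $t/r\to\alpha\in[0,1]$.

Let
$$g(x)=EG(x),\qquad\xi(x)=\{G(x)-g(x)\}/r,\qquad T_i(x)=\delta_iS_i(x)/r.$$
Each $g_i$ is an average of translates of $\partial f/\partial x_i$ over distances $O(t)$, so $g\to\nabla f$ in $C^1$ near $R$. By (A.1) and the boundedness of $ES_i$, all moments of $\xi$ and $T$ are bounded uniformly in $n$ and $x$. Since (2.3) implies $|g(x)|/r\le|\xi|+|T|$, Markov's inequality gives
$$p(x)\le c\,\{1+|g(x)|/r\}^{-d-1}.\tag{A.2}$$

Surround the critical points by disjoint balls inside $R$. Take them so small that, for large $n$, the derivative $g'$ on the ball around $z$ differs from $-H(z)$ by less than half the least singular value of $H(z)$. Outside the balls $|g|\ge c$, so by (A.2) this part of $R$ contributes $O(r^{d+1}/t^d)=o((r/t)^d)$ to (2.4).

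On the ball around $z$, the map $g$ is injective with uniformly Lipschitz inverse. Since $g(z)\to0$, its image contains a fixed neighbourhood of $0$. Substitute $x=x_n(y)=g^{-1}(ry)$, and note that $x_n(y)\to z$ for each $y$. The ball contributes
$$\frac{r^d}{\delta_1\cdots\delta_d}\int\frac{p(x_n(y))}{|\det g'(x_n(y))|}\,dy,$$
where the domain of integration eventually contains any given $y$.

By Section 2.2, the pair $(\xi,T)$ at $x_n(y)$ converges in law to a possibly degenerate normal vector $(\xi^*,T^*)$ whose law does not depend on $y$. Here
$$T_i^*=\frac{a_i}{m_i}\{\alpha H_{ii}(z)+(1-\alpha)\bar s_iW_i\},$$
and $\bar s_i=s_i(z)t^2/\nu$ does not depend on $n$.

By Fubini's theorem, the events $|y_i+\xi_i^*|=\frac12T_i^*$ have probability zero for almost every $y$. For such $y$, the probabilities of a weak top and of a strict top both tend to
$$P\{|y_i+\xi_i^*|<\tfrac12T_i^*\text{ for all }i\}.$$
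The integral of this over $y$ is $E\prod(T_i^*)_+$. Dominated convergence applies by (A.2), and (2.2) yields
$$(t/r)^dEN(\hat f)\to\sum_z|\det H(z)|^{-1}E\prod_i\{\alpha H_{ii}(z)+(1-\alpha)\bar s_iW_i\}_+.$$
The sum in (2.7), multiplied by $(t/r)^d$, has the same limit. This proves (2.7). If $nt^{d+4}\to\infty$, then $s_i\to0$ and the limit is $\Lambda(f)$.

It remains to prove (2.8). Given $Z_0$, the factors in (2.7) are independent, and their conditional means are nonnegative and nondecreasing in $Z_0$. Chebyshev's association inequality applies to these means. At a critical point with all $H_{ii}>0$ we obtain
$$E\prod_i(H_{ii}+s_iW_i)_+\ge\prod_iE(H_{ii}+s_iW_i)_+\ge\prod_i\max\{H_{ii},\,s_iE(W_i)_+\}.\tag{A.3}$$
If $\Lambda(f)>0$, the sum in (2.7) is therefore at least $\Lambda(f)$ and at least $c(r/t)^d$. The remainder is then relatively negligible, and (2.8) follows. If $\Lambda(f)=0$ there is nothing to prove. ∎

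**Lemma A.1.** *Let $(f,R)$ be regular, let $\varphi$ be as in Section 3.1, and let $t\to0$, $nt^{d+4}\to\infty$. There is a constant $L$ such that, with probability tending to one, every local maximum of $\hat f_\varphi$ in $R$ lies within $Lt$ of a critical point of $f$.*

*Proof.* Condition on the origin. Let $x$ be a node whose closed bin meets $R$. Let $\tau(x)$ be its distance to the critical points in $R$, with $\tau=1$ if there are none. Regularity gives $|\nabla f(x)|\ge c\tau(x)$.

Subtract from $\hat f_\varphi$ the tangent plane of $f$ at $x$. By (3.2), the difference near this bin is a $\varphi$-weighted sum of boundedly many terms
$$\hat f_0(x_k)-f(x)-\nabla f(x)'(x_k-x),\qquad|x_k-x|=O(t).$$
Its Lipschitz constant is therefore $O(t+\eta(x)/t)$, where $\eta(x)$ is the largest $|\hat f_0-E\hat f_0|$ at these nodes.

A local maximum in the bin forces this Lipschitz constant to be at least $|\nabla f(x)|$. If $\tau(x)\ge L_0t$ with $L_0$ large, it forces $\eta(x)\ge ct\tau(x)$. By (A.1), the sum of the probabilities of these events is at most
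$$c\,(\nu/t^2)^{d+1}\sum_{\tau(x)\ge L_0t}\{t/\tau(x)\}^{d+1}=O\big((\nu/t^2)^{d+1}\big)\to0.\qquad∎$$

**Proof of Theorem 2.** (i) By Lemma A.1 it suffices to count the local minima of (3.4) in a fixed ball, for each critical point. Since $C$ is constant, this function is $Q+\text{const}+e_n$, where $e_n(y)=\sum\epsilon_k\varphi(y-\theta-k)$. On bounded sets the Lipschitz constant of $e_n$ tends to zero in probability. At a local minimum $|By|$ cannot exceed that constant. So for any $\kappa>0$, all these minima lie in $|y|<\kappa$ with probability tending to one.

The exceptional null set of $\varphi$ may be taken compact. For small $\kappa$, all the points $-\theta-k$ are at distance more than $2\kappa$ from it, with probability as close to one as we please. On this event $e_n\to0$ in probability in the $C^2$ norm on $|y|\le\kappa$.

If $B$ is positive definite, $Q+e_n$ is then strictly convex on this ball and has exactly one local minimum, which is interior. Otherwise its Hessian has a negative eigenvalue throughout the ball, and there is no local minimum. This proves (i).

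(ii) Choose a vector $e$ for which $e'C(u)e$ is not constant. Since $d\ge2$, there are unit vectors $v$ with rationally independent coordinates that are arbitrarily close to being orthogonal to $e$. Put
$$B_0=(I-vv')(ee'+\beta I)(I-vv'),\qquad\beta>0.$$
This matrix is positive semidefinite with null space $\mathbb Rv$, and it can be made as close to $ee'$ as we like. We may therefore fix it so that $\operatorname{tr}\{B_0C(u)\}$ is not constant. Let $\gamma(u)$ be this periodic function minus its minimum, and put
$$F_\theta(y)=y'B_0y+\gamma(y-\theta).$$

Choose a point $u^*$ and numbers $\eta,b>0$ such that

- $\gamma\ge2b$ within distance $2\eta$ of $u^*$;
- $w'B_0w\ge2b$ whenever $w\perp v$ and $|w|=\eta$.

By Kronecker's theorem, every half-line $\{sv-\theta:s\ge s_0\}$ is dense modulo $\mathbb Z^d$. So beyond any $s_0$ there are $s_1<s_2<s_3$ such that $s_1v-\theta$ and $s_3v-\theta$ are within $\eta$ of $u^*$ modulo $\mathbb Z^d$, while $\gamma(s_2v-\theta)<b$. On the boundary of the cylinder
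$$\{sv+w:\ s_1\le s\le s_3,\ w\perp v,\ |w|\le\eta\}$$
we have $F_\theta\ge2b$, whereas $F_\theta(s_2v)<b$. The cylinder is thus a peak of $-F_\theta$. Repeating the construction gives $M$ disjoint peaks.

The same cylinders work for all nearby $\theta$, with margin $b/2$. By compactness of the unit cube, finitely many such families serve for all $\theta$, and they lie in one bounded set. They remain peaks, with margin $b/4$, when $B_0$ is replaced in both terms of $F_\theta$ by $B_0+\varepsilon I$ for a small $\varepsilon>0$.

Take the normal density with $\Sigma^{-1}=D^{-1}(B_0+\varepsilon I)D^{-1}$. Its matrix $B$ is a positive multiple of $B_0+\varepsilon I$. The last term of (3.4) tends to zero in probability, uniformly on bounded sets, and (ii) follows. ∎

Two lemmas on the set $\Omega$ of (4.2) are needed for Theorem 3. The first adapts Minkowski's successive minima to the finite set $J$.

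**Lemma A.2.** *There is $c_d>0$ such that, for every positive definite $B$, some linearly independent $k_1,\dots,k_d\in J$ satisfy*
$$\operatorname{vol}\Omega\ge c_d\prod_{j=1}^dk_j'Bk_j\Big/\det B.$$

*Proof.* Choose $k_j$ successively to minimize $k'Bk$ among the $k\in J$ outside the span of $k_1,\dots,k_{j-1}$. The minima $\mu_j$ are nondecreasing.

Given $k\in J$, let $j$ be the least index for which $k=\sum_{i\le j}\beta_ik_i$. Then $k'Bk\ge\mu_j$. Also $\sum|\beta_i|\le K_d$ for a constant $K_d$, since $J$ is finite. Hence $\Omega$ contains the parallelepiped
$$\{y:\ |y'Bk_i|<\mu_i/(2K_d)\text{ for all }i\}.$$
Its volume is $\prod\mu_i/\{K_d^d\,|\det(k_1,\dots,k_d)|\det B\}$, and the determinants of vectors from $J$ are bounded. ∎

**Lemma A.3.** *Let $d\ge3$, let $\zeta_1,\dots,\zeta_d$ be linearly independent over the rationals, and define $\Sigma_\varepsilon$ by*
$$q_\varepsilon(x)=x'\Sigma_\varepsilon^{-1}x=\Big(\sum x_i\Big)^2+\varepsilon^2\Big(\sum\zeta_ix_i\Big)^2+\varepsilon^4\sum x_i^2.$$
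*For $B=D\Sigma_\varepsilon^{-1}D$, the infimum of $\operatorname{vol}\Omega$ over all positive diagonal $D$ tends to infinity as $\varepsilon\to0$.*

*Proof.* Suppose the volume stays bounded along some sequence $\varepsilon\to0$, with $D=D_\varepsilon$. We pass to subsequences freely. Since $\Omega$ is unchanged when $B$ is multiplied by a positive number, we may scale and relabel so that $a_1=\max a_i=1$. We may also take the vectors $k_j$ of Lemma A.2 to be fixed. Put $z_j=Dk_j$.

By Lemma A.2, the Gram matrix of the $z_j$ with respect to $q_\varepsilon$, normalized to have unit diagonal, has determinant bounded away from zero. Its eigenvalues are at most $d$, so they too are bounded away from zero. Thus
$$q_\varepsilon\Big(\sum\lambda_jz_j\Big)\asymp\sum\lambda_j^2\,q_\varepsilon(z_j),\tag{A.4}$$
uniformly in $\lambda$ and along the sequence.

We first show that no $a_i$ tends to zero. Write $e_1=\sum\alpha_jk_j$ and $e_i=\sum\beta_jk_j$, with fixed coefficients. Applying $D$ gives
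$$e_1=\sum\alpha_jz_j,\qquad a_ie_i=\sum\beta_jz_j.$$
Since $q_\varepsilon(e_1)\to1$, (A.4) gives an index $j$ with $\alpha_j\ne0$ and $q_\varepsilon(z_j)\ge c$. If $a_i\to0$, then $q_\varepsilon(a_ie_i)\to0$, and (A.4) forces $\beta_j=0$. The coefficient of $z_j$ in $e_1-e_i$ is then $\alpha_j$, so $q_\varepsilon(e_1-e_i)\ge c$. But $q_\varepsilon(e_1-e_i)=O(\varepsilon^2)$ by definition, a contradiction.

We may therefore assume $a_i\to a_i^0>0$ for all $i$, so that the matrix $(z_1,\dots,z_d)$ has a nonsingular limit. The eigenvalues of $\Sigma_\varepsilon^{-1}$ have orders $1,\varepsilon^2,\varepsilon^4,\dots,\varepsilon^4$. By (A.4) and the Courant–Fischer theorem, the numbers $q_\varepsilon(z_j)$ have these same orders after relabelling. In particular $q_\varepsilon(z_j)=O(\varepsilon^2)$ for $j\ge2$, and, because $d\ge3$, $q_\varepsilon(z_d)=O(\varepsilon^4)$. In the limit,
$$\sum_ia_i^0k_{j,i}=0\quad(j=2,\dots,d),\qquad\sum_i\zeta_i\,a_i^0k_{d,i}=0.$$
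The first $d-1$ equations are independent and have integer coefficients. Together with $a_1^0=1$ they show that all $a_i^0$ are rational. The last equation is then a nontrivial rational relation among the $\zeta_i$, which is impossible. ∎

**Proof of Theorem 3.** (i) By reflection we may assume $\rho\ge0$. The triangulated polygon is of the form (3.1), so Lemma A.1 confines its local maxima to a bounded range of $y$. By the argument for (2.2), every peak contains a node that is a local maximum, and hence at least as high as its six neighbours.

The interpolant of $Q$ is convex by Section 4.1. So a point of $\theta+\mathbb Z^d$ at which $Q$ is no larger than at its six neighbours minimizes $Q$ over $\theta+\mathbb Z^d$. For almost every $\theta$ the values $Q(\theta+k)$ are distinct, and there is exactly one such point. We enlarge the bounded range so that it contains this point for every $\theta$.

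By (3.3), the finitely many comparisons between histogram heights in this range agree, with probability tending to one, with those for $-Q$. Exactly one node then qualifies, and it is a strict local maximum. Hence $P\{N=1\}\to1$.

(ii) By Section 4.2 and (3.3), the lower limit in question is at least the probability that $\theta+\mathbb Z^d$ has $M$ or more points in $\Omega$. The set $\Omega$ is bounded, open, convex and symmetric. It contains the Voronoi cell
$$\Omega_0=\{y:\ |y'Bk|<\tfrac12k'Bk\text{ for all }k\in\mathbb Z^d\setminus\{0\}\},$$
whose integer translates tile $\mathbb R^d$ up to a null set.

Put $\eta=1/(dM)$. With probability $(1-\eta)^d\ge1-1/M$, the set $\theta+\mathbb Z^d$ has a point $y$ in $(1-\eta)\Omega_0$. By convexity, $y+k\in\Omega$ for every integer point $k$ of $\eta\Omega$.

There are at least $(\eta/2)^d\operatorname{vol}\Omega$ such integer points, by Blichfeldt's averaging argument. Indeed, some translate of $\mathbb Z^d$ has that many points in $\frac12\eta\Omega$, and subtracting one of them from each gives distinct integer points of $\eta\Omega$.

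By Lemma A.3 we can choose $\varepsilon$ so that $(\eta/2)^d\operatorname{vol}\Omega\ge M$ for every $D$. The normal density with covariance $\Sigma_\varepsilon$ has the required property. ∎
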